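# Universality of the Non-Hermitian Page Curve for Complex I.I.D. Hamiltonians

Claude

*Autonomous unpublished manuscript*

**Abstract.** The biorthogonal entanglement entropy of Ginibre eigenstates has been predicted to remain of order one, and this behavior has been conjectured to be universal. We prove it for bulk eigenstates of $N\times N$ matrices with i.i.d. complex entries that have zero mean, zero pseudo-variance and all moments finite. The entries may be discrete. Both subsystem dimensions must diverge, but their ratio is arbitrary and may equal one. Given an eigenvector overlap $N/t^2$ with $t$ of order one, the entropy is asymptotically distributed as $\log t+\xi/(2t)$, where $\xi$ is a standard complex Gaussian. We also determine the limiting entanglement spectrum. If the entries have independent real and imaginary parts, the known law of $t$ makes both limits explicit. The limit law of the entropy at energy $z$ then has variance $\pi^2/24-|z|^2/4$, which is smaller than the predicted value.

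*Introduction.*— A typical eigenstate of a chaotic Hermitian Hamiltonian is modeled by a Haar random vector, whose entanglement is almost maximal [1]. A non-Hermitian Hamiltonian $H$ has distinct right and left eigenvectors, and its biorthogonal eigenstate is $\rho=|R\rangle\langle L|$ with $\langle L|R\rangle=1$. For a bipartition with dimensions $N=N_AN_B$, let $p_i\in\mathbb C$ be the eigenvalues of $\rho_A=\mathrm{Tr}_B\,\rho$. The entanglement entropy is [2]
$$S=-\sum_ip_i\log|p_i| .$$

Cipolloni and Kudler-Flam [3] argued that $S$ does not grow with the system when $H$ is a Ginibre matrix and $1\ll N_A\ll N_B$. On heuristic and numerical grounds they proposed the same behavior for general i.i.d. entries, such as complex Bernoulli variables. They left the spectrum at $N_A=N_B$ open. These quantities were studied further in [4].

The eigenvector theorems proved since then do not decide the question. The Ginibre law of the overlap $O=\|L\|^2\|R\|^2$ [5] is universal [6], and boundedly many projections of eigenvectors are Gaussian [7]. However, $\rho_A$ depends on all coordinates of both eigenvectors. Its entropy is a sum of many terms of order one that cancel almost exactly. Since $\rho_A$ is not normal, even a small error in its entries could move its eigenvalues substantially.

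In this Letter we prove the conjecture for bulk eigenstates of complex i.i.d. matrices, at the level of the full limiting distribution of $S$.

*Structure of the Reduced Density Matrix.*— In a product basis, let $H=N^{-1/2}(\chi_{ab})$, where the $\chi_{ab}$ are independent copies of a fixed variable $\chi$ with
$$\mathbb E\chi=\mathbb E\chi^2=0,\qquad \mathbb E|\chi|^2=1,\qquad \mathbb E|\chi|^p<\infty\ \text{ for all }p. \tag{1}$$
The nonzero spectra of $\rho_A$ and $\rho_B$ agree, so we take $n=N_A\le m=N_B$. Throughout, we assume (1) and $n\to\infty$. We write $\nu=m-n$ and $\beta=\sqrt{n/m}$.

For a simple eigenvalue $\lambda$, put $t=\sqrt{N/O}$. Fix $\tau\in(0,1)$, and call $\lambda$ *admissible* if
$$|\lambda|\le1-\tau,\qquad \tau\le t\le1/\tau .$$
Choose right and left eigenvectors $x,y$ with $\|x\|^2=\|y\|^2=N$ and $y^*x=t\sqrt N$. Reshaping them into $n\times m$ matrices $X,Y$ gives
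$$W:=t\rho_A=\frac{XY^*}{\sqrt N},\qquad S=\log t-\frac{\mathcal L}{t},\qquad \mathcal L:=\sum_{i=1}^n w_i\log|w_i|, \tag{2}$$
where the $w_i$ are the eigenvalues of $W$.

An event has *overwhelming probability* if its complement has probability $O(N^{-D})$ for every $D$. We write $A\prec B$, or $A=O_\prec(B)$, if $|A|\le N^{o(1)}B$ with overwhelming probability, uniformly in all parameters. Let $a_i=(x_i,y_i)$. We denote by $a_i^\kappa$ a monomial of degree $|\kappa|$ in $x_i,y_i,\bar x_i,\bar y_i$, and by $\langle\cdot\rangle$ the average over $i$.

**Theorem 1.** *Let $g$ be a standard complex Gaussian vector in $\mathbb C^2$. Simultaneously for all admissible eigenvalues,*
$$\max_i|a_i|\prec1,\qquad \langle a^\kappa\rangle=\mathbb Eg^\kappa+O_\prec(N^{-1/2})\quad\text{for }|\kappa|\le4. \tag{3}$$

Relabeling the basis by a uniformly random permutation $\pi$ preserves the law of $H$, its eigenvalues, its overlaps and (3). We write $\mathbb E_\pi$ for the average over this relabeling. This is the only randomness needed once (3) holds.

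*Entanglement Spectrum.*— Let $\mu_\beta$ be the probability measure on the unit disc with density
$$\frac{1}{\pi\sqrt{(1-\beta^2)^2+4\beta^2|w|^2}} .$$
It is the known limiting spectrum of a product of two independent rectangular Gaussian matrices [8].

**Theorem 2.** *Let $f\in C_c^\infty(\mathbb C)$. On an event of overwhelming probability, uniformly over admissible eigenvalues,*
$$\mathbb E_\pi\Big|\frac1n\sum_if(tp_i)-\int f\,d\mu_\beta\Big|\to0 .$$

*Page Curve.*— By (2), the entropy requires a precision $n$ times finer than that of Theorem 2. This is our main result.

**Theorem 3.** *Let $\Phi:\mathbb C\to\mathbb R$ be bounded and continuous, and let $\xi$ be a standard complex Gaussian. On an event of overwhelming probability, uniformly over admissible eigenvalues,*
$$\mathbb E_\pi\Phi(S)-\mathbb E_\xi\,\Phi\Big(\log t+\frac{\xi}{2t}\Big)\to0 .$$

Thus the Page curve is flat in distribution, up to and including $N_A=N_B$. Its law depends on $H$ only through the overlap.

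*Universality.*— We now average over $t$. Let $\gamma_k$ denote a Gamma variable with shape $k$ and scale one.

**Corollary 4.** *Assume in addition that $\mathrm{Re}\,\chi$ and $\mathrm{Im}\,\chi$ are independent. Fix $|z|<1$ and $0\le h\in C_c^\infty(\mathbb C)$ with $\int h=\pi$. Summing over simple eigenvalues, for bounded continuous $\Phi$ we have*
$$\mathbb E\sum_\lambda h\big(\sqrt N(\lambda-z)\big)\Phi(S_\lambda)\to\mathbb E\,\Phi\left(\frac12\log\frac{\gamma_2}{1-|z|^2}+\frac\xi2\sqrt{\frac{1-|z|^2}{\gamma_2}}\right), \tag{4}$$
*with $\xi$ and $\gamma_2$ independent. If $\beta$ converges, the empirical measure of the points $p_i/\sqrt{1-|z|^2}$, averaged with the same weights, converges weakly to the density*
$$u\mapsto\frac1\pi\int_0^{|u|^{-2}}\frac{\gamma^2e^{-\gamma}\,d\gamma}{\sqrt{(1-\beta^2)^2+4\beta^2\gamma|u|^2}} . \tag{5}$$

*Proof.* By bulk universality [9], the total expected weight tends to one and multiple eigenvalues carry vanishing weight. By [6, Theorem 1.1], the weighted law of $t^2(1-|z|^2)$ converges to that of $\gamma_2$. Inadmissible eigenvalues therefore carry small weight when $\tau$ is small. Apply Theorems 2 and 3 and let $\tau\to0$. ∎

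At $\beta=0$, (5) is the spectrum predicted in [3]. At $\beta=1$ it gives the spectrum of the equal bipartition.

With $\gamma_E$ denoting Euler's constant, the limit law in (4) has mean and variance
$$\frac{1-\gamma_E-\log(1-|z|^2)}{2}\qquad\text{and}\qquad\frac{\pi^2}{24}-\frac{|z|^2}{4}.$$
The mean agrees with [3]. The variance at $z=0$ is about $0.411$, whereas [3] predicts $0.906$. The discrepancy comes from modeling $\rho_A$ by $1/n+M/t$ with an unconstrained Ginibre matrix $M$. That model adds a term $t^{-1}\log t\,\mathrm{Tr}M$ to $S$, with variance $(\gamma_E^2+\pi^2/6)/4\approx0.495$ at $z=0$. The constraint $\mathrm{Tr}\rho_A=1$ removes it.

The proofs of Theorems 1–3 are in the Supplemental Material. They have three parts.

1. Replacing two rows and columns of $H$ by Gaussians costs a factor $N^{-1/2}$ and creates an exact $U(2)$ symmetry. Doing this for many pairs at once proves Theorem 1.
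2. Any array satisfying (3), once shuffled, can be compared with a Gaussian pair having the same overlap.
3. An approximate integration by parts, combined with Harnack's inequality, controls the pseudospectrum of $\rho_A$ without a density for $\chi$.

The closest precedents for the second part are Chatterjee's Lindeberg principle for exchangeable variables [10] and the circular law for exchangeable entries [11]. We also use the comparison of log-determinants [12], the interpolation and self-consistent comparison of [13], and the cumulant method of [14]. Bounding eigenvector observables by positive resolvent expressions follows [15]. Exchangeability of eigenvector coordinates was exploited in [16].

*Discussion.*— For complex i.i.d. Hamiltonians, the suppression of entanglement is governed by eigenvector nonorthogonality alone. Theorems 2 and 3 use only (3) and invariance under relabeling, so they hold for any ensemble with those two properties and overlaps of order $N$.

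We prove convergence in distribution, and do not prove convergence of the moments of $S$. The spectral edge, real or non-identically distributed entries, and few-body Hamiltonians such as the non-Hermitian SYK model are not treated.

# Supplemental Material

We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Hilbert–Schmidt norms, and $s_1\ge s_2\ge\cdots$ for singular values. For quantities bounded by a power of $N$, we pass freely between bounds in the sense of $\prec$ and bounds on all moments.

## I. Empirical moments of the eigenvectors

We prove Theorem 1. Put $\eta=1/N$ and
$$A=\eta\big((H-z)^*(H-z)+\eta^2\big)^{-1},\qquad \tilde A=\eta\big((H-z)(H-z)^*+\eta^2\big)^{-1}.$$
Up to a factor $i$, these are the diagonal blocks of the resolvent at $i\eta$ of the Hermitization of $H-z$.

We use the following consequence of [17, Theorem 5.2]. For any matrix with independent centered entries of variance $1/N$ and $p$th moments $O(N^{-p/2})$, every entry of that resolvent is $\prec1$ for $|z|\le1-\tau/2$ and $\eta\ge N^{-1+\epsilon}$. The largest entry grows at most like $1/\eta$ as $\eta$ decreases, so this also holds at $\eta=1/N$.

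If $|\lambda-z|\le\eta$, then $x^*A^{-1}x\le2$. Hence $xx^*\le2A$, and similarly $yy^*\le2\tilde A$. A union bound over an $\eta$-net of points $z$ gives $\max|a_i|\prec1$.

**Reduction to a resolvent expression.** Write the monomial as $f=u_1\cdots u_d$, with $u_l\in\{x,y,\bar x,\bar y\}$. Let a unitary $U$ act on the $l$th factor of $(\mathbb C^N)^{\otimes d}$ by $\bar U$ if $u_l$ is conjugated, and by $U$ otherwise. For an ordered pair $I=(i,j)$ of distinct indices, set
$$\mathcal T_I=e_i^{\otimes d}-\int_{U(2)}U\cdot e_i^{\otimes d}\,dU,$$
where $U(2)$ acts on the coordinates $i,j$.

Let $\mathbf A=A_1\otimes\cdots\otimes A_d$, where $A_l$ is $A$, $\tilde A$ or a complex conjugate of these, chosen so that $u_lu_l^*\le2A_l$. Then $\Xi=N^{-2}\sum_I\mathcal T_I^*(u_1\otimes\cdots\otimes u_d)$ satisfies
$$|\Xi|^2\le2^d\mathcal Q,\qquad \mathcal Q=N^{-4}\sum_{I,J}\mathcal T_I^*\mathbf A\mathcal T_J\ge0 .$$

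It suffices to prove $\mathcal Q\prec1/N$ for each $z$. To see this, consider the three kinds of monomials.

- If $f$ has unequal numbers of conjugated and unconjugated factors, the Haar average vanishes and $\Xi=(1-1/N)\langle f\rangle$.
- If it has one of each, (3) follows from the normalization and $t\le1/\tau$.
- If $f=v_1v_2\bar v_3\bar v_4$ with $v_l\in\{x,y\}$, the Haar average is $(\Gamma_{13}\Gamma_{24}+\Gamma_{14}\Gamma_{23})/6$, where $\Gamma_{kl}=v_k(i)\bar v_l(i)+v_k(j)\bar v_l(j)$. Thus
$$3\Xi=\langle f\rangle-\langle v_1\bar v_3\rangle\langle v_2\bar v_4\rangle-\langle v_1\bar v_4\rangle\langle v_2\bar v_3\rangle+O_\prec(1/N).$$

**Moments of $\mathcal Q$.** Expand $\mathcal Q^p=N^{-4p}\sum F$, with the sum over pairs $I_1,\dots,I_{2p}$. Each $F$ is a polynomial in boundedly many resolvent entries. Call a pair *isolated* if it is disjoint from all the others.

A connected cluster of $c\ge2$ pairs contains at most $c+1\le3c/2$ indices. So there are $O(N^{3p+k/2})$ terms with exactly $k$ isolated pairs. We show that each of them has $\mathbb EF\prec N^{-k/2}$. This gives $\mathbb E\mathcal Q^p\prec N^{-p}$, as required.

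Let $I_1,\dots,I_k$ be the isolated pairs, and let $s\in[0,1]^k$. Keep each entry $H_{ab}$ independently with probability $\prod_{l:\,I_l\cap\{a,b\}\ne\emptyset}s_l$, and otherwise replace it by an independent complex Gaussian of variance $1/N$. Let $\phi(s)$ be the resulting expectation of $F$.

If $s_l=0$, the matrix is invariant in law under conjugation by $U(2)$ on $I_l$. Averaging over this group annihilates $\mathcal T_{I_l}$ and fixes all the other tensors, so $\phi(s)=0$. Therefore
$$\mathbb EF=\int_{[0,1]^k}\partial_{s_1}\cdots\partial_{s_k}\phi(s)\,ds .$$

Each derivative selects an entry whose law is replaced by the difference of the true and Gaussian laws. By (1), this difference annihilates polynomials of degree at most two. Taylor expansion then gives a factor $N^{-3/2}$ for each distinct selected entry. The derivatives of $F$ that occur are $\prec1$ by the local law, and a resolvent expansion makes this uniform when the selected entries take values $\prec N^{-1/2}$.

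An entry selected by one derivative has $O(N)$ possible positions, and so contributes $N^{-1/2}$. An entry selected by two derivatives has $O(1)$ positions and contributes $N^{-3/2}\le N^{-1}$. No entry meets three disjoint pairs. Hence $\mathbb EF\prec N^{-k/2}$. ∎

## II. Comparison of shuffled arrays

### Integration by parts

Let $a\in(\mathbb C^2)^N$ be deterministic and satisfy (3). Identify the *sites* $q\in\{1,\dots,N\}$ with the positions of an $n\times m$ matrix. Put $\omega_q=a_{\pi(q)}$, so that $\omega=(X,Y)$.

For $\mu\in\{x,y,\bar x,\bar y\}$, let $\partial_{q\mu}$ be the Wirtinger derivative in the coordinate $\omega_q^\mu$. We also use $\partial_{0\mu}=N^{-1/2}\sum_q\partial_{q\mu}$.

Given $\delta\in[N^{-1/4},1]$, we say that a smooth function $F$ has *size* $M$ if, for all fixed $k,K\ge1$,
$$\mathbb E\max|\partial^kF(\omega')|\prec M\delta^k. \tag{S1}$$
The maximum runs over all products of $k$ operators $\partial_{q\mu}$ with $q\ge0$. It also runs over all $\omega'$ obtained from $\omega$ by changing at most $K$ entries to values of norm at most $\max|a_i|$.

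All error bounds in this section are linear in the expectations (S1). These expectations may therefore include a further average over $a$ or over independent parameters of $F$.

**Lemma 5.** *Let $F$ have size $M$. Then*
$$\mathbb E\big[(\omega_q^\mu-\langle a^\mu\rangle)F\big]=\mathbb E\,\partial_{q\bar\mu}F+O_\prec(M\delta^3). \tag{S2}$$
*If $b\in\mathbb C^N$ satisfies $\max|b_i|\prec1$, $\langle b\rangle=0$ and $\langle ba^\kappa\rangle\prec N^{-1/2}$ for $|\kappa|\le3$, then*
$$\mathbb E[b_{\pi(q)}F]=\sum_\mu\langle ba^\mu\rangle\,\mathbb E\,\partial_{q\mu}F+O_\prec(M\delta^4). \tag{S3}$$

*Proof. Step 1: conditional expectations are nearly polynomial.* Fix a pair $\mathbf q$ of distinct sites, and put $h(I)=\mathbb E[F\mid\pi(\mathbf q)=I]$. Conditioning can be realized by boundedly many transpositions, so $h(I)-h(I')\prec M\delta$ for all $I,I'$.

We claim that for each fixed $d\ge1$, and all $I$ avoiding the first $2d$ indices,
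$$h(I)=p(a_I)+O_\prec(M\delta^d).$$
Here $p$ is a polynomial of degree less than $d$, whose coefficients of degree $k\ge1$ are $\prec M\delta^k$.

The case $d=1$ was just shown. For the induction step take $J=(1,2)$. Condition on $\pi(\mathbf q)=J$, and let $\mathbf q'$ be the uniformly distributed location of $I$. Exchanging the entries at $\mathbf q$ and $\mathbf q'$ produces the law conditioned on $\pi(\mathbf q)=I$. Expand $F$ about zero in these four entries. The constant terms cancel, leaving
$$h(I)-h(J)=\sum_{1\le|\kappa|<d}\frac{(a_I,a_J)^\kappa-(a_J,a_I)^\kappa}{\kappa!}\;\mathbb E_{\mathbf q'}h_{\kappa,\mathbf q'}(I)+O_\prec(M\delta^d).$$
Here $h_{\kappa,\mathbf q'}(I)$ is the expectation of $\partial^\kappa F$ at $\omega_{\mathbf q}=\omega_{\mathbf q'}=0$, given $\pi(\mathbf q)=J$ and $\pi(\mathbf q')=I$.

This is a conditional expectation of the same kind as $h$, for the array with $J$ removed. It is $\prec M\delta^{|\kappa|}$, and it comes from a function of size $M\delta^{|\kappa|}$. The induction hypothesis at order $d-|\kappa|$ proves the claim.

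The excluded pairs $I$ have probability $O(1/N)$, and $N^{-1/2}\le\delta^2$. We conclude the following. If $\varphi\prec1$ is a function of $\pi(\mathbf q)$ whose covariance with each monomial of degree less than $d$ in $\omega_{\mathbf q}$ is $\prec N^{-1/2}$, then
$$\mathrm{Cov}(\varphi,F)\prec M(\delta^3+\delta^d). \tag{S4}$$

*Step 2: an exchangeable pair.* For (S2), take $b=a^\mu-\langle a^\mu\rangle$. For $q'\neq q$ put
$$B=b_{\pi(q)}-b_{\pi(q')},\qquad e=\omega_q-\omega_{q'},\qquad \mathcal D_\mu=\partial_{q\mu}-\partial_{q'\mu}.$$
Let $\omega^{qq'}$ be $\omega$ with these two entries exchanged. Since $\langle b\rangle=0$,
$$\mathbb E[b_{\pi(q)}F]=\frac1{2N}\sum_{q'\ne q}\mathbb E\big[B\,(F(\omega)-F(\omega^{qq'}))\big].$$
The trapezoid rule and the symmetry under the exchange turn the summand into
$$\mathbb E[B\,(e\cdot\mathcal D)F]-\tfrac1{12}\mathbb E[B\,(e\cdot\mathcal D)^3F]+O_\prec(M\delta^4).$$

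The cubic term is $\prec M\delta^3$. In the setting of (S3) its coefficients $Be^\kappa$ have mean $\prec N^{-1/2}$, so (S4) with $d=1$ improves this to $M\delta^4$.

In the linear term, replace each $Be^{\mu}$ by its mean $\frac{2N}{N-1}\langle ba^{\mu}\rangle$. Apply (S4) to $\mathcal D_\mu F$, with $d=2$ for (S2) and $d=3$ for (S3). Its hypothesis holds by (3) and the assumptions on $b$, and the resulting errors are $M\delta^3$ and $M\delta^4$ respectively.

What remains is
$$\frac N{N-1}\sum_\mu\langle ba^\mu\rangle\,\mathbb E\big[\partial_{q\mu}F-N^{-1/2}\partial_{0\mu}F\big],$$
which gives both formulas. ∎

### Interpolation at fixed overlap

Under $\mathsf P$, let $X,Y$ be independent standard complex Gaussian matrices, and put $T=\mathrm{Tr}\,W$. For $t\in\mathbb C$, define $\mathsf P_t$ by conditioning on $N/2\le\|Y\|_2^2\le2N$ and then replacing $X$ by
$$X+(t-T)\sqrt N\,Y/\|Y\|_2^2. \tag{S5}$$
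Under $\mathsf P_t$ we have $\mathrm{Tr}\,W=t$. This law is invariant under permutations of the sites and under $U(n)\times U(m)$. Given $Y$, the variable $T$ is Gaussian and independent of (S5). Hence, for fixed $K$,
$$\int_{|t|\le K}\mathsf P_t\,d^2t\le C_K\mathsf P. \tag{S6}$$

From now on, fix a deterministic array $a=(x,y)$ that satisfies (3), with $\|x\|^2=\|y\|^2=N$, $y^*x=t\sqrt N$ and $\tau\le t\le1/\tau$. Sample $a'=(x',y')$ from $\mathsf P_t$. Viewing arrays as $N\times2$ matrices, put
$$a^0=N^{-1/2}\big(\|x'\|x,\ \|y'\|y\big),\qquad \mathcal C=a^{0*}a'+a'^*a^0,$$
$$a^s=(a^0\cos s+a'\sin s)\Big(1-\frac{\sin s\cos s}{2N}\,\mathcal C\Big),\qquad0\le s\le\pi/2 .$$

Entrywise, $a'$ is within $O_\prec(N^{-1/2})$ of an i.i.d. Gaussian array. So the joint empirical moments of $(a^0,a')$ of degree at most four are standard Gaussian up to $O_\prec(N^{-1/2})$. In particular $\mathcal C\prec\sqrt N$.

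The Gram matrices of $a^0$ and $a'$ are $N+O_\prec(\sqrt N)$ and differ by $O_\prec(1)$. The last factor in $a^s$ cancels the cross term in its Gram matrix up to $O_\prec(1)$. Consequently $a^s$ satisfies (3), and, with a dot denoting $d/ds$,
$$\max_i|\dot a_i|\prec1,\qquad\langle\dot a^\mu a^\kappa\rangle\prec N^{-1/2}\ \ (|\kappa|\le3),\qquad\frac d{ds}\,a^{s*}a^s\prec1. \tag{S7}$$

Condition $a'$ on the event of overwhelming probability where these bounds hold. Let $\mathbb E_s$ average over $a'$ and over the shuffle of $a^s$. At $s=\pi/2$, the law of $\omega$ is within $O(N^{-D})$ of $\mathsf P_t$ in total variation. At $s=0$ we obtain the shuffled matrix (2), multiplied by a positive scalar $1+O_\prec(N^{-1/2})$.

The phase rotation of column $\alpha$ is generated by
$$\mathcal J_\alpha=\sum_{q\in\text{column }\alpha}\big(\omega_q^x\partial_{qx}+\omega_q^y\partial_{qy}-\omega_q^{\bar x}\partial_{q\bar x}-\omega_q^{\bar y}\partial_{q\bar y}\big).$$

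**Lemma 6.** *Suppose that, at time $s$, $F$ has size $M$ and each $\mathcal J_\alpha F$ has size $M\delta$. Then*
$$\frac d{ds}\mathbb E_sF\prec MN\delta^5 .$$

*Proof.* Condition on $a'$. The derivative is $\sum_{q,\mu}\mathbb E[\dot a^\mu_{\pi(q)}\partial_{q\mu}F]$. The mean of $\dot a^\mu$ contributes $\langle\dot a^\mu\rangle\sqrt N\,\mathbb E\partial_{0\mu}F\prec M\delta$. Applying (S3) to the centered part gives
$$\frac12\sum_{\mu,\mu'}\Big(\frac d{ds}\langle a^\mu a^{\mu'}\rangle\Big)\sum_q\mathbb E\,\partial_{q\mu}\partial_{q\mu'}F+O_\prec(MN\delta^5).$$
If exactly one of $\mu,\mu'$ is conjugated, the coefficient is $\prec1/N$ by (S7), and the term is $\prec M\delta^2$.

Otherwise the coefficient is $\prec N^{-1/2}$. Put $G=\partial_{q\mu}\partial_{q\mu'}F$, and let $\alpha$ be the column of $q$. Then
$$\partial_{q\mu}\partial_{q\mu'}\mathcal J_\alpha F=\mathcal J_\alpha G\pm2G .$$
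The left side has expectation $\prec M\delta^3$. Apply (S2) to each of the $4n$ terms of $\mathbb E\mathcal J_\alpha G$. The main terms cancel in conjugate pairs, so $\mathbb E\mathcal J_\alpha G\prec nM\delta^5$. Since $n\le\sqrt N$, we get $\mathbb EG\prec\sqrt NM\delta^5$, which suffices. ∎

## III. The Gaussian model

Under $\mathsf P$, the eigenvalues of $W$ form a determinantal process [8, 18]. Its kernel is the projection $\mathcal P$ onto polynomials of degree less than $n$, for the weight $|w|^\nu K_\nu(2\sqrt N|w|)$. The integral of $|w|^{2k}$ against this weight is proportional to
$$h(k)=\Gamma(k+1)\Gamma(k+\nu+1)N^{-k}.$$
By Kostlan's argument [19], the set of squared moduli has the law of the independent variables $\gamma_k\gamma'_{k+\nu}/N$, $1\le k\le n$.

Define
$$U(w)=n\int\log|w-w'|^2d\mu_\beta(w')=\int_0^n\log\max\Big(|w|^2,\frac{k(k+\nu)}N\Big)dk,$$
$$\ell_0(w)=\log|\det(W-w)|^2-U(w).$$
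Note that $0\le\Delta U\le Cn/|w|$. For a function of $w$, let $[\,\cdot\,]_r$ denote its mean over the circle $|w|=r$.

By Jensen's formula, $[\ell_0+U]_r=\sum_i\log\max(r^2,|w_i|^2)$. Since $\mathsf E\log^2(\gamma_k/k)\le C/k$, we obtain
$$|\mathsf E\ell_0(w)|\le C\big(\sqrt n+|\log|w||\big),\qquad\mathrm{Var}\,[\ell_0]_r\le C\log N. \tag{S8}$$

The matrix (S5) is affine in $t$, and rotating $t$ rotates $X$ in law. It follows that $\mathsf E_t[\ell_0]_r$ and $\mathsf E_t[\ell_0^+]_r$ are radial subharmonic functions of $t$. They are therefore nondecreasing and convex in $\log|t|$.

**Lemma 7.** *Under $\mathsf P_t$, uniformly for $\tau\le t\le1/\tau$:*

(a) $\mathsf E_t\big|\sum_i f(w_i)-n\int f\,d\mu_\beta\big|\le C_f\sqrt n$ *for* $f\in C_c^\infty(\mathbb C)$;

(b) $\mathcal L$ *converges in law to* $\xi/2$.

*Proof of (a).* For a determinantal projection process, $\mathrm{Var}\sum f(w_i)\le\mathsf E\sum|f(w_i)|^2$. Together with (S8), this gives $\mathsf E\int_D|\ell_0|\le C\sqrt n$ on any fixed centered disc $D$.

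Write $|\ell_0|=2\ell_0^+-\ell_0$. By monotonicity, we may bound the first term by its average over larger $|t|$, and the second by its average over smaller $|t|$. Then (S6) gives $\mathsf E_t\int_D|\ell_0|\le C\sqrt n$. The claim follows from Girko's formula,
$$\sum_if(w_i)-n\int f\,d\mu_\beta=\frac1{4\pi}\int\Delta f\;\ell_0\,d^2w. \tag{S9}$$

*Proof of (b). Step 1: the joint limit under $\mathsf P$.* Consider the joint cumulant of $p\ge2$ linear statistics with test functions $w|w|^{2\alpha_i}$ or $\bar w|w|^{2\alpha_i}$, where $\alpha_i\in\mathbb C$ and $|\alpha_i|<1/4$. The means of these statistics vanish.

The cumulant is a sum, over ordered partitions into $l$ blocks, of
$$\frac{(-1)^{l-1}}l\,\mathrm{Tr}(f_l\mathcal P\cdots f_1\mathcal P),$$
and these coefficients sum to zero [14, Sections 4 and 5]. Here $f_j=w^{a_j}\bar w^{b_j}$ is the product of the test functions in block $j$.

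The trace vanishes unless $\sum a_j=\sum b_j=:A$. In that case $A=p/2+\sum\alpha_i$, so $\mathrm{Re}A\ge1/2$. Put $d_j=\sum_{i<j}(a_i-b_i)\in\mathbb Z$. The trace equals
$$\sum_k\prod_j\frac{h(k+d_j+a_j)}{h(k+d_j)},$$
summed over those $k$ for which all $k+d_j$ lie in $[0,n-1]$.

Let $u=(\log h)'$. Uniformly in $\nu$,
$$e^{u(k)}\le\frac{k+1}n,\qquad e^{u(n)}\to1,\qquad u'(k)=O\big((k+1)^{-1}\big),\qquad u''(k)=O\big((k+1)^{-2}\big).$$
The summand is therefore $e^{Au(k)}\big(1+c\,u'(k)+O((k+1)^{-2})\big)$, where $c=\sum_j(a_jd_j+a_j^2/2)$. Summing gives, locally uniformly in the $\alpha_i$,
$$\mathrm{Tr}(f_l\mathcal P\cdots f_1\mathcal P)=\sum_{k=0}^{n-1}e^{Au(k)}+\frac cA-\max_jd_j+o(1).$$
The first term does not depend on the partition, so it cancels from the cumulant.

The limit of the cumulant is thus analytic in the $\alpha_i$ and independent of $m$. The same computation gives the same limit for the Ginibre ensemble, where $h(k)=\Gamma(k+1)n^{-k}$. For that ensemble, linear statistics of $C^1$ functions of polynomial growth are asymptotically Gaussian [14, Theorem 1]. So for $p\ge3$ the limits vanish when all $\alpha_i>0$, and hence identically.

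For the pair $w|w|^{2\alpha}$, $\bar w|w|^{2\alpha'}$, the limit is $1+\alpha\alpha'/(1+\alpha+\alpha')$. Now $w\log|w|=\frac12\partial_\alpha(w|w|^{2\alpha})|_{\alpha=0}$. Differentiating the limits shows that $(T,\mathcal L)$ converges in law to $(\xi',\xi/2)$, with $\xi',\xi$ independent standard complex Gaussians.

*Step 2: fixing $T$.* Fix $v\in\mathbb C$, and for $\varsigma\in\mathbb C$ put $\phi(\varsigma)=\mathsf E\exp\big(i\,\mathrm{Re}(\bar\varsigma T+\bar v\mathcal L)\big)$. Let $e_k$ be the normalized monomials, and let $g(w)=\mathrm{Re}\big((\bar\varsigma+\bar v\log|w|)w\big)$. Then $\phi=\det(\mathcal Pe^{ig}\mathcal P)$. By Hadamard's inequality,
$$|\phi|\le\prod_{k<n}\|\mathcal Pe^{ig}e_k\|,$$
and each factor is at most one.

On the circle of radius $r$, the Fourier coefficients of $e^{ig}$ have moduli $|J_l(\varrho)|$, with $\varrho=r|\varsigma+v\log r|$. The Bessel functions satisfy $\sum_{l<0}J_l^2\le1/2$ and $J_l(\varrho)^2\le\min(1,\varrho^{-2/3})$ [20].

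For $k\ge n/2$, both $r^{-2/3}$ and $|\log r|$ have bounded mean in the state $e_k$. Splitting according to whether $|v\log r|\le|\varsigma|/2$, we find that $J_l(\varrho)^2$ has mean at most $C|\varsigma|^{-2/3}$ for large $|\varsigma|$. The projection $\mathcal P$ retains only the modes with $0\le k+l<n$. Hence, for $1\le j\le n/2$,
$$\|\mathcal Pe^{ig}e_{n-j}\|^2\le\min\big(\tfrac12+Cj|\varsigma|^{-2/3},\ Cn|\varsigma|^{-2/3}\big).$$
This gives $|\phi|\le\exp(-c\min(|\varsigma|^{2/3},n))$ for large $|\varsigma|$, and $|\phi|\le|\varsigma|^{-n/13}$ for $|\varsigma|\ge n^4$.

By Step 1, $\phi$ therefore converges in $L^1(\mathbb C)$ to $e^{-|\varsigma|^2/4-|v|^2/16}$. Conditioning on $Y$ shows that the inverse Fourier transform of $\phi$ at $t$ is $\pi^{-1}e^{-|t|^2}\mathsf E_te^{i\mathrm{Re}(\bar v\mathcal L)}+o(1)$. Thus $\mathsf E_te^{i\mathrm{Re}(\bar v\mathcal L)}\to e^{-|v|^2/16}$, uniformly for bounded $t$. ∎

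## IV. Hermitization

Let $R$ be a large constant and $r_0=N^{-1/3}$. In this section $r_0\le|w|\le2R$. Put $P=X/\sqrt m$, $Q=Y/\sqrt m$, $\zeta=(\nu/m+|w|)^{1/2}$, and
$$Z=\begin{pmatrix}\beta w/\zeta&P\\Q^*&\zeta\end{pmatrix},\qquad\det Z=\zeta^\nu\beta^n\det(w-W).$$
The choice of $\zeta$ keeps the estimates uniform when $n$ is close to $m$ and $w$ is small. We regularize $\ell_0$ by
$$\ell_\theta(w)=\log\det(Z^*Z+\eta^2)-2\log(\zeta^\nu\beta^n)-U(w),\qquad\eta=\theta N^{-1/2}.$$

Let $\mathcal G(\eta)$ be the resolvent at $i\eta$ of $\left(\begin{smallmatrix}0&Z\\Z^*&0\end{smallmatrix}\right)$, which acts on $\mathbb C^n\oplus\mathbb C^m\oplus\mathbb C^n\oplus\mathbb C^m$. Let $\mathcal V$ consist of the coordinate vectors and the normalized constant vector of each summand, with those in a copy of $\mathbb C^n$ multiplied by $\sqrt\beta$. Set
$$\Lambda(\eta)=1+\max_{\mathbf v,\mathbf v'\in\mathcal V}|\mathcal G_{\mathbf v\mathbf v'}(\eta)|.$$

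Each $\partial_{q\mu}$, including $q=0$, maps the Hermitization to $N^{-1/4}\mathbf v\mathbf v'^*$ for some $\mathbf v,\mathbf v'\in\mathcal V$. Therefore
$$|\partial^k\ell_\theta|\le C_k(N^{-1/4}\Lambda)^k,\qquad|\partial^k\mathcal G_{\mathbf v\mathbf v'}|\le C_k\Lambda(N^{-1/4}\Lambda)^k. \tag{S10}$$
If $\Lambda\le N^{1/5}$, the resolvent identity shows that the modifications allowed in (S1) at most double $\Lambda$. They change each entry of $\mathcal G$ by $O_\prec(N^{-1/4}\Lambda^2)$.

The function $\eta\,\mathrm{Im}\,\mathcal G_{\mathbf{vv}}(\eta)$ is nondecreasing. Integrating $\partial_\eta\mathcal G=i\mathcal G^2$ and using $\mathcal G\mathcal G^*=\mathrm{Im}\,\mathcal G/\eta$ gives, for $\eta\le1$,
$$\Lambda(\eta)\le2+\int_\eta^1\max_{\mathbf v}\mathrm{Im}\,\mathcal G_{\mathbf{vv}}(\eta')\frac{d\eta'}{\eta'}. \tag{S11}$$

**Lemma 8.** *Under $\mathsf P_t$, uniformly for $\tau\le t\le1/\tau$ and $r=|w|$:*

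(a) $\mathrm{Im}\,\mathcal G_{\mathbf{vv}}(\eta)\prec1$ *for $\mathbf v\in\mathcal V$ and* $\eta\ge N^{-1/2}$;

(b) $|\ell_1|+|\ell_2|\prec\sqrt n$;

(c) $\mathsf E_t[\ell_\theta-\ell_0]_r\prec\sqrt\theta$ *for* $N^{-1}\le\theta\le2$.

*Proof.* We first work under $\mathsf P$. Say that a random matrix $K$ has *scale* $\sigma$ if two conditions hold for some event $\mathcal E$ of overwhelming probability. First, $\mathsf E\mathbf 1_{\mathcal E}\|K\|\prec\sigma$. Second, on $\mathcal E$, the matrix $K$ is the sum of a matrix of rank $\prec1$ and a matrix of trace norm $\prec\sigma$.

*Step 1.* Let $\Gamma$ be a square complex Gaussian matrix of dimension $O(n)$, with entries of variance comparable to $1/n$. For deterministic $A$ and $C$, we show that $K=C(\Gamma+A)^{-1}$ has scale $\sqrt n\|C\|_2$. We use the distance argument of [21].

Fix a subspace $V$ of codimension $k-1$, and let $\Pi$ project onto $(\Gamma+A)V$. For a unit vector $e\in V$, the number $\|e^*(\Gamma+A)^{-1}\Pi\|^{-1}$ is the distance of $(\Gamma+A)e$ from an independent subspace of codimension $k$. Its square stochastically dominates $c\gamma_k/n$. For $e\perp V$, the row $e^*(\Gamma+A)^{-1}\Pi$ vanishes.

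For $k\ge\log N$ we get $\|K\Pi\|_2^2\prec n\|C\|_2^2/k$, and hence $s_{2k}(K)\prec\sqrt n\|C\|_2/k$. For $k=1$, take an independent standard Gaussian vector $g$. Then $\mathsf E\|K\|_2\le C'\mathsf E\|g^*K\|\le C''\sqrt n\|C\|_2$.

*Step 2.* Let $D=(QQ^*)^{1/2}$, with eigenvalues $d_i$. We claim that
$$\sum_i(d_i^2+|w|^2)^{-1}\prec n/\zeta^2. \tag{S12}$$
If $m>2n$, this holds because $\|D^{-1}\|\le C$ with overwhelming probability.

If $m\le2n$, let $Q'$ be $Q$ with $k$ rows deleted. By interlacing, the sum is at most $k/|w|^2+\mathrm{Tr}(Q'Q'^*)^{-1}$. Each diagonal entry of this inverse has the law of $m/\gamma_{\nu+k+1}$. Take $k=0$ if $\nu\ge n|w|$, and $k=\min(n,\lceil n|w|\rceil)$ otherwise. Since $n|w|\ge N^{1/7}$, (S12) follows.

*Step 3.* Let $m\le2n$. For any diagonal $D\ge0$, we show that $(\Gamma D-w)^{-1}$ has scale
$$\sigma=\sqrt n\,\|(D^2+|w|^2)^{-1/2}\|_2 .$$
With overwhelming probability, all blocks of $\Gamma$ have norm at most a constant $C_1$. Split the indices into $\mathsf l=\{i:d_i\le|w|/2C_1\}$ and its complement $\mathsf h$. Then $E=(\Gamma_{\mathsf{ll}}D_{\mathsf l}-w)^{-1}$ has norm at most $2/|w|$. The Schur complement formula gives
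$$(\Gamma D-w)^{-1}=\begin{pmatrix}0&0\\0&E\end{pmatrix}+\begin{pmatrix}D_{\mathsf h}^{-1}\\-E\Gamma_{\mathsf{lh}}\end{pmatrix}(\Gamma_{\mathsf{hh}}+A)^{-1}\begin{pmatrix}1&-\Gamma_{\mathsf{hl}}D_{\mathsf l}E\end{pmatrix},$$
with $A$ independent of $\Gamma_{\mathsf{hh}}$.

We have $\|E\|_1\le2|\mathsf l|/|w|\le C\sigma$. The left factor of the second term has Hilbert–Schmidt norm $O(\sigma/\sqrt n)$, and the right factor is bounded. Step 1 applies conditionally on the other blocks.

*Step 4.* With $K=(w-W)^{-1}$,
$$Z^{-1}=\begin{pmatrix}\zeta K/\beta&-KP/\beta\\-Q^*K/\beta&\zeta^{-1}(1+Q^*KP/\beta)\end{pmatrix}.$$
Given $Y$, the matrix $W$ has the law of $\Gamma D$, with $D$ as in Step 2. The matrix $Q^*K$ has the singular values of $(wD^{-1}-\Gamma)^{-1}$, so it has scale $n$. By symmetry, so does $KP$. The matrix $K$ has scale $n/\zeta$. For $m>2n$ this is Step 1 with $C=D^{-1}$, and for $m\le2n$ it follows from Steps 2 and 3.

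If $m>2n$, the last block is a bounded multiple of the identity plus a matrix of scale $n/\beta$. If $m\le2n$, it equals $(\beta w/\zeta)(\beta w-Q^*P)^{-1}$. In that case apply Step 3 given $P$, with $D=(P^*P)^{1/2}$. By (S12),
$$\mathrm{Tr}(P^*P+|w|^2)^{-1}\prec\nu/|w|^2+n/\zeta^2\le Cn\zeta^2/|w|^2,$$
so the block has scale $n$.

Since $n/\beta=\sqrt N$, we have shown that $Z^{-1}=B+B'$. Here $B$ has scale $\sqrt N$, while $B'$ is bounded and supported in the last block.

*Step 5.* Let $\Pi_1,\Pi_2$ project onto $\mathbb C^n$ and $\mathbb C^m$. For any orthogonal projection $\Pi$,
$$\mathrm{Tr}\,\Pi\,\eta(Z^*Z+\eta^2)^{-1}\le\sum_k\min\big(\eta^{-1},s_k(\Pi Z^{-1})\big).$$
For $\eta\ge N^{-1/2}$, the right side is $\prec\sqrt N$ for $\Pi_1$ and $\prec m$ for $\Pi_2$. The same bounds hold for $ZZ^*$.

The shift (S5) changes $Z$ by $O_\prec(N^{-1/2})$ in norm. So it changes $Z^*Z+\eta^2$, as a quadratic form, by at most a factor $N^{o(1)}$. The trace bounds therefore persist along the shift. Invariance under $U(n)\times U(m)$ now gives (a), because $\beta\sqrt N/n=1$.

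Next, $\ell_\theta-\ell_0=\sum_k\log(1+\eta^2s_k(Z^{-1})^2)\le Cm\eta^2+C\eta\|B\|_1$. Thus
$$\mathsf E(\ell_\theta-\ell_0)\prec\theta. \tag{S13}$$
The exceptional event is harmless here. By rotation invariance and the square integrability of the logarithm on circles, $\ell_\theta-\ell_0$ has second moment at most $N^C$.

For $\theta=1,2$, the squared gradient of $\ell_\theta$ in $(X,Y)$ is at most $C/(m\eta)$ times the trace of $\mathrm{Im}\,\mathcal G$ over the two copies of $\mathbb C^n$. It is therefore $\prec n$. The Gaussian Poincaré inequality in $L^p$, together with (S8) and (S13), gives $\ell_\theta\prec\sqrt n$ under $\mathsf P$. The shift (S5) has length $\prec1$, which proves (b).

Finally, $\log\det(Z^*Z+\eta^2)$ is plurisubharmonic in $Z$. So $\mathsf E_t[\ell_\theta]_r$, like $\mathsf E_t[\ell_0]_r$, is convex in $\log|t|$. By (S6), (S8) and (S13), both functions are within $O_\prec(1)$ of a constant in $L^1$ on $\tau/2\le|t|\le2/\tau$. By convexity, their Lipschitz constants on $[\tau,1/\tau]$ are $\prec1$. Their difference is nonnegative and has integral $\prec\theta$, so it is $\prec\sqrt\theta$ pointwise. This is (c). ∎

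**Lemma 9.** *Under $\mathbb E_s$, uniformly in $s$, parts (a) and (b) of Lemma 8 hold, and*
$$\mathbb E_s[\ell_{2\theta}-\ell_\theta]_r\prec\sqrt\theta\qquad\text{for }N^{-1/30}\le\theta\le1. \tag{S14}$$
*Moreover, for each small $\epsilon>0$, the following event $\mathcal N$ has probability $1-o(1)$:*
$$\|W\|,\|P\|,\|Q\|\le R-1,\qquad\text{and}\qquad s_{\min}(Q)\ge N^{-\epsilon}\nu/m\ \text{ if }\nu/m\ge r_0 .$$

*Proof.* Part (a) is trivial for $\eta\ge1$. Suppose it holds for $\eta\ge\eta_1$, and take $\eta\ge\max(N^{-1/50}\eta_1,N^{-1/2})$. Monotonicity and (S11) give $\Lambda(\eta)\prec N^{1/50}$. By (S10), the function $F=1+(\mathrm{Im}\,\mathcal G_{\mathbf{vv}})^p$ has size $\mathbb E_sF$, with $\delta=N^{-1/4+1/25}$.

Rotating a column conjugates $\mathcal G$ by a diagonal unitary. So $\mathcal J_\alpha\mathcal G_{\mathbf{vv}}$ vanishes unless $\mathbf v$ is a constant vector of $\mathbb C^m$. In that case it is $m^{-1/2}\le N^{-1/4}$ times a difference of two entries of $\mathcal G$. Hence Lemma 6 applies and gives
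$$\frac d{ds}\mathbb E_sF\prec N^{-1/20}\,\mathbb E_sF .$$
By Gronwall's inequality and Lemma 8, $\mathbb E_sF\prec1$ for every fixed $p$. After finitely many steps we obtain (a).

It follows that $\Lambda\prec1+1/\theta$ at $\eta=\theta N^{-1/2}$. Also $\mathcal J_\alpha\ell_\theta=0$. The same argument with $F=1+\ell_\theta^{2p}$ and $\theta=1,2$ gives (b). Lemma 6 applied to $F=\ell_{2\theta}-\ell_\theta$ has error $N^{-1/4}\theta^{-5}\le\sqrt\theta$, which gives (S14).

For the norm bounds, put $E=\binom XY$ and $V=N^{-1/2}(EE^*-m)$. The standard Wishart norm bound gives $\|V\|\le C_0/2$ with $\mathsf P_t$-probability $1-o(1)$, since the shift (S5) changes $V$ by only $O(|t-T|/n)$. Take
$$F=\varphi\big(\mathrm{Tr}(V/C_0)^{2p}\big),\qquad p=\lceil\log^2N\rceil,$$
where $\varphi$ increases smoothly from $0$ on $[0,\frac12]$ to $1$ on $[1,\infty)$.

The derivatives of $F$ vanish unless $\|V\|\le C_0$. We have $\|\partial V\|_1\prec\sqrt{n/N}\le N^{-1/4}$ and $\|\partial^2V\|_1\le CN^{-1/2}$. For $\partial_{0\mu}$, the first bound uses that the row sums of $E$ are $\prec\sqrt m$, by Hoeffding's inequality for sampling without replacement. Thus $F$ has size one with $\delta=N^{-1/4}$, and $\mathcal J_\alpha F=0$. Lemma 6 gives $\|V\|\le C_0$ with probability $1-o(1)$, and we take $R=C_0+2$.

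Finally, let $\nu/m\ge r_0$, and let $\mathcal G'$ be the resolvent of the Hermitization of $Q$. For Gaussian $Q$ and $\nu/m\le\eta\le1$, (S12) bounds the two block traces of $\mathrm{Im}\,\mathcal G'$ by $O_\prec(n)$ and $O_\prec(m)$. The induction above therefore proves (a) for $\mathcal G'$ and $\eta\ge\nu/m$.

At $\eta=N^{-\epsilon}\nu/m$, and for a fixed $p>2/\epsilon$, consider
$$F=\sum_i\Big(\frac{\eta^2}{d_i^2+\eta^2}\Big)^p=\tfrac12\big(\mathrm{Tr}(\eta^2\mathcal G'\mathcal G'^*)^p-\nu\big).$$
A $k$th derivative of $F$ is $N^{-k/4}$ times a sum of products of $k$ factors. Each factor is $\eta^{l-1}$ times an entry of a product of $l$ resolvents, and is $\prec N^\epsilon$ by the identity $\mathcal G'\mathcal G'^*=\mathrm{Im}\,\mathcal G'/\eta$. So $F$ has size one with $\delta=N^{-1/4+\epsilon}$.

For Gaussian $Q$, the bound on the smallest Wishart eigenvalue in [22] gives $\mathsf P(s_{\min}(Q)\le u\nu/m)\le(eu)^{2\nu+2}$. Taking $u=N^{-\epsilon/2}$ shows that $\mathsf E_tF\to0$. By Lemma 6, $\mathbb E_sF\to0$. Since $F\ge2^{-p}$ whenever $s_{\min}(Q)\le\eta$, the last claim follows. ∎

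## V. Removing the regularization

Let $d\psi=d^2w/|w|$, and define the exceptional set
$$\mathcal B=\{|w|<r_0\}\cup\{r_0\le|w|\le2R:\ s_{\min}(Z)\le N^{-2}\}.$$
The two lemmas below hold uniformly in $s$.

**Lemma 10.** *There is $c>0$ such that $\psi(\mathcal B)\le N^{-c}n^{-1/2}$ with probability $1-o(1)$.*

*Proof.* Let $w$ be independent and uniform on the circle $|w|=r$, and put $\sigma=\sqrt Ns_{\min}(Z)$. On the event $\sigma\le\theta'$ we have $\ell_{2\theta'}-\ell_{\theta'}\ge\log(5/2)$. So (S14) gives
$$\mathbb P(\sigma\le\theta')\prec\sqrt{\theta'}\qquad\text{for }N^{-1/30}\le\theta'\le1. \tag{S15}$$

Set $\theta=n^{-10/39}$, $\eta=\theta N^{-1/2}$ and $F=\ell_\theta$. Comparing with $\eta=N^{-1/2}$ in the spectral decomposition, and using (S11), we get $\Lambda(\eta)\prec1+(\theta+\sigma)^{-1}$. Then (S15) with $\theta'=\theta^{1/5}$ gives $\mathbb E\Lambda^k\prec\theta^{1/10-k}$ for $k\ge1$. Thus $F$ has size $M=\theta^{1/10}$ with $\delta=N^{-1/4}/\theta$. Our choice of $\theta$ makes $NM\delta^4=n$.

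Apply (S2) to $\partial_{qx}F$ and to $\partial_{q\bar y}F$, and sum over $q$. The means of $a$ contribute only $O_\prec(M\delta)$, so
$$\mathbb E\sum_q(\partial_{qx}\partial_{q\bar x}+\partial_{qy}\partial_{q\bar y})F=\mathbb E\sum_q(\omega_q^x\partial_{qx}+\omega_q^{\bar y}\partial_{q\bar y})F+O_\prec(n). \tag{S16}$$

Put $\mathcal R=(Z^*Z+\eta^2)^{-1}$, $\tilde{\mathcal R}=(ZZ^*+\eta^2)^{-1}$ and $\zeta_1=\beta w/\zeta$. Then
$$\sum_q\omega_q^x\partial_{qx}F=\mathrm{Tr}\,\Pi_1Z\mathcal RZ^*-\zeta_1\partial_{\zeta_1}\log\det(Z^*Z+\eta^2).$$
The trace lies in $[0,n]$. The subtracted term has nonnegative circular mean, by subharmonicity in $\zeta_1$ at fixed $\zeta$. The $\bar y$ term is treated in the same way, so both sides of (S16) are bounded above by $O_\prec(n)$.

The sum on the left of (S16) equals
$$\frac{\eta^2}m\big(\mathrm{Tr}\,\Pi_1\tilde{\mathcal R}\ \mathrm{Tr}\,\Pi_2\mathcal R+\mathrm{Tr}\,\Pi_2\tilde{\mathcal R}\ \mathrm{Tr}\,\Pi_1\mathcal R\big)\ge0 .$$
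Suppose $w\in\mathcal B$, and let $v=(v_1,v_2)$ be a unit right singular vector for $s_{\min}(Z)$. Then this expression is at least $\frac n{4\theta^2}\min_i\|v_i\|^2$. Moreover,
$$\zeta_1v_1+Pv_2=O(N^{-2}),\qquad Q^*v_1+\zeta v_2=O(N^{-2}).$$
On $\mathcal N$, the second equation gives $\|v_1\|\ge c\sqrt r$. For $v_2$ there are two cases.

- If $\nu/m\le\min(r,\frac12)$, then $|\zeta_1|\ge c\sqrt r$, and the first equation gives $\|v_2\|\ge c\sqrt r$.
- Otherwise $\nu/m\ge\max(r_0,c\zeta^2)$. The second equation and the bound on $s_{\min}(Q)$ give $\|v_2\|\ge cN^{-\epsilon}\sqrt r$.

Combining these bounds, and using (S15) once more, we obtain
$$\mathbb P(w\in\mathcal B,\ \mathcal N)\prec\min\big(N^{2\epsilon}r^{-1}n^{-1/2-1/78},\ N^{-1/60}\big).$$
Integrate over $r\in[r_0,2R]$. Use the first bound if $n\ge N^{1/60}$, with $\epsilon$ small, and the second bound otherwise. The inner disc has $\psi$-measure $2\pi r_0\le2\pi N^{-1/12}n^{-1/2}$. Markov's inequality finishes the proof. ∎

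**Lemma 11.** *With $\theta=N^{-1/30}$,*
$$\int_{|w|\le R}\big|\ell_0-\ell_\theta\mathbf 1_{|w|\ge r_0}\big|\,d\psi\to0\quad\text{in probability.}$$

*Proof.* Off $\mathcal B$, a comparison of the terms for each singular value gives
$$0\le\ell_{\theta'}-\ell_0\le C\log N\,(\ell_{2\theta'}-\ell_{\theta'}),\qquad\theta'\in\{\theta,1\}. \tag{S17}$$
By (S14), the integral over the complement of $\mathcal B$ tends to zero.

Fix a small $\epsilon>0$. By Lemma 9 and a net argument, with overwhelming probability $|\ell_1|,|\ell_2|\le N^\epsilon\sqrt n$ for all $r_0\le|w|\le2R$. Put
$$\Psi=2N^\epsilon\sqrt n-\ell_0 .$$
This function has three properties on $|w|\le2R$.

- It is nonnegative. For $|w|\ge r_0$ this follows from $\ell_0\le\ell_1$. In the inner disc it follows from the maximum principle for $\det(W-w)$ and $U(r_0)-U(0)\le Cnr_0\le\sqrt n$.
- It satisfies $\Delta\Psi\le\Delta U\le Cn/|w|$.
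- Off $\mathcal B$ it is at most $N^{2\epsilon}\sqrt n$, by (S17).

Let $D$ be a disc centered in $\{|w|\le R\}$ with $\psi(D)=n^{-1/2}$. Its radius is $o(1)$ and at least $cn^{-1/2}$. On the event of Lemma 10, every such disc contains a point outside $\mathcal B$.

Let $h\ge0$ be the Green potential of $\Delta U$ on the concentric disc $4D$. Then $h\le Cn\psi(D)=C\sqrt n$, and $\Psi+h$ is nonnegative and superharmonic on $4D$. In the plane, the weak Harnack inequality [23] holds for every finite $p$, and gives
$$\Big(\frac1{|D|}\int_D\Psi^p\Big)^{1/p}\le C_p\inf_D(\Psi+h)\le C_p'N^{2\epsilon}\sqrt n .$$

Cover $\{|w|\le R\}$ by $O(n)$ such discs. Since $1/|w|$ is locally in $L^{3/2}$, we obtain $\|\Psi\|_{L^p(\psi)}\le C_pN^{2\epsilon+1/p}\sqrt n$ on that set.

On $\mathcal B$, the integrand in the lemma is at most $\Psi+2N^\epsilon\sqrt n$. By Hölder's inequality and Lemma 10, its integral is $O(N^{-c+2\epsilon+2/p})$. This tends to zero for small $\epsilon$ and large $p$. ∎

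## VI. Proof of Theorems 2 and 3

By Theorem 1, it suffices to treat an arbitrary sequence of deterministic arrays as fixed in Section II.

Let $f$ be a smooth function supported in $|w|\le R$, or else the function $w\log|w|$ multiplied by a smooth cutoff that equals one on $|w|\le R-1$ and vanishes for $|w|\ge R$. Since $\Delta(w\log|w|)=2/\bar w$, in both cases $|\Delta f|\le C/|w|$.

Put $\theta=N^{-1/30}$. By (S9) and Lemma 11, at both $s=0$ and $s=\pi/2$,
$$\sum_if(w_i)-n\int f\,d\mu_\beta=\mathcal I+o(1)\ \text{ in probability},\qquad\mathcal I=\frac1{4\pi}\int_{|w|\ge r_0}\Delta f\;\ell_\theta\,d^2w .$$

Let $\Phi$ be smooth and bounded, with bounded derivatives. By (S10) and Lemma 9, $\Phi(\mathcal I)$ has size one with $\delta=N^{-1/4}/\theta$. It is invariant under column rotations. Lemma 6 gives
$$\mathbb E_0\Phi(\mathcal I)-\mathbb E_{\pi/2}\Phi(\mathcal I)\prec N^{-1/12}.$$
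So the centered linear statistic has asymptotically the same law at $s=0$ as under $\mathsf P_t$. By Lemma 9, with probability $1-o(1)$ the spectrum lies in $|w|\le R-1$, so the restrictions on the support of $f$ have no effect.

At $s=0$, the matrix is $cW$ with $c=1+O_\prec(N^{-1/2})$. This factor does not change the limit of the empirical measure. For the entropy,
$$\mathcal L(cW)=c\,\mathcal L(W)+ct\log c .$$
Lemma 7(a) now proves Theorem 2. Lemma 7(b) shows that $\mathcal L$ converges in law to $\xi/2$. Since $\xi$ is symmetric, (2) proves Theorem 3. ∎
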